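# Calibrating Prediction Sets From Historical Data With Many Subgroups: Two Logarithmic Thresholds for Gaussian-Mixture Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Jung and Hong (2026) calibrate prediction sets for a current population from historical survey data by estimating one density ratio in each categorical subgroup. Their rates hold the number of subgroups fixed. We determine how fast it can grow. Consider $n$ independent observations per wave, subgroups of comparable size, and $d$ continuous covariates whose densities are bounded below on a common polytope. As in their work, each density ratio is a Gaussian mixture, here with bandwidth bounded below. With $(\log n)^b$ observations per subgroup, the minimax coverage error of a threshold on a continuous score is $n^{-o(1)}$ for $b<d$, is $n^{-1/2}\exp\{(\log n)^{2-b/d+o(1)}\}$ for $d<b<2d$, and has order $n^{-1/2}$ for $b\ge 2d$. The lower bounds extend to arbitrary prediction sets when excess length is counted together with undercoverage. The upper bounds are attained by least-squares weights with a leverage correction.

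## 1 Introduction

A survey may record an outcome in one wave and only its predictors in a later one. Weighted conformal prediction (WCP) carries a calibration from the first wave to the second by reweighting the historical scores (Tibshirani et al., 2019). Lee, Jung and Hong (2026) adapt it to complex surveys. Their method, DA-WCP, cross-classifies the categorical covariates and fits a Gaussian-mixture density ratio for the $d$ continuous covariates in every resulting subgroup. For $d\ge3$ and a fixed number of subgroups, they bound the undercoverage by $O_p\{(\log n/n)^{1/d}\}$.

The number of subgroups, however, grows exponentially with the number of categorical covariates. In their application, Lee et al. omit all non-demographic categorical covariates to keep the subgroups from becoming sparse. Their bound passes through the $L^1$ error of the weights, so it is small only when the individual ratios are well estimated. Coverage is an average over subgroups, and independent errors can cancel in it. How many observations per subgroup does accurate coverage require?

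Earlier work does not settle this question. Lei and Candès (2021), Yang et al. (2024) and Joshi et al. (2025) give upper bounds for calibration under an unknown shift, and Bhattacharyya and Barber (2024) treat shifts in group proportions alone. Isaev et al. (2026) and Pournaderi (2026) give lower bounds for a known shift. The closest lower bound is that of Zeng et al. (2024), who show that estimating a treatment effect with $K$ discrete cells has error at least of order $K/(n\log n)$. They allow arbitrarily unequal cell probabilities and have no continuous covariates. Under finite smoothness, the role of an unknown covariate density in functional estimation is studied by Robins et al. (2008), Liu et al. (2017), and Aronow and Lopatto (2026).

We work in a single-stratum version of the model of Lee et al., with subgroups of comparable size and a common convex support. There are three contributions. First, if subgroups have at most $(\log n)^b$ observations on average, with $b<d$, no procedure makes both undercoverage and excess length polynomially small. Second, as soon as $b>d$, an explicit procedure has coverage error $n^{-1/2+o(1)}$, and for $b\ge2d$ its error is $O(n^{-1/2})$. The optimal exponent of $n$ therefore jumps from $0$ to $1/2$. Third, on polytopes we prove a matching lower bound throughout $d<b<2d$, which shows that the second threshold is also necessary.

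Section 2 gives background and Section 3 defines the model. Section 4 describes the procedure, and Section 5 states the results. All proofs are in the supplement.

## 2 Background

### 2.1 WCP With Subgroup-Specific Weights

Let $X$ be the continuous covariates, $Z\in[K]$ the subgroup and $Y$ the outcome, with joint laws $P_1$ in the historical wave and $P_2$ in the current wave. Write $v_{1z},v_{2z}$ for the shares of subgroup $z$, and $r_z$ for the ratio of the current to the historical density of $X$ in that subgroup. The WCP weight is
$$w_z(x)=r_z(x)\,v_{2z}/v_{1z}.$$
Given a score $\mathcal S$, DA-WCP returns $\{y:\mathcal S(x,y,z)\le\hat t\}$, where $\hat t$ is a weighted quantile of historical scores. It estimates each $r_z$ by KLIEP (Sugiyama et al., 2008).

### 2.2 Polynomials Observed at Finitely Many Points

A polynomial of degree $k\le m/2$ that is bounded by one at $m$ equispaced points of an interval can reach size $\exp(ck^2/m)$ near the endpoints (Coppersmith and Rivlin, 1992). Platte et al. (2011) deduce that very accurate recovery of analytic functions from such points must be unstable. This is a form of the Runge phenomenon. For uniform random points, least squares is stable once $m$ exceeds $k^2$ by a logarithmic factor (Cohen et al., 2013).

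These facts motivate our proofs but do not imply the lower bounds. Our estimators need only be accurate on average over the design, and they may fail badly in individual subgroups.

## 3 Weighted Conformal Prediction With Many Subgroups

### 3.1 Notation and Assumptions

Fix $\alpha\in(0,1)$, $B>1$, $\sigma>0$ and a known compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior, where $d\ge1$. Let $\lambda$ be the uniform probability measure on $\mathcal X$. For $K\le n$, put
$$m=n/K,\qquad \ell=\log n.$$

**Assumption 1 (Sampling and temporal invariance).** We observe $n$ independent draws of $(X,Y,Z)$ from $P_1$ and, independently, $n$ of $(X,Z)$ from $P_2$. The law of $Y$ given $(X,Z)$ is the same in both waves. The score is fixed in advance and has a continuous distribution.

**Assumption 2 (Comparable subgroups).** All $v_{1z},v_{2z}$ lie in $[1/(BK),B/K]$. Under $P_1$, the law of $X$ given $Z=z$ has a density with respect to $\lambda$ that is at least $1/B$.

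**Assumption 3 (Gaussian-mixture ratios).** For each $z$, there are a bandwidth $\sigma_z\ge\sigma$ and a finite positive measure $\nu_z$ on $\mathcal X$ such that
$$r_z(x)=\int\exp\{-|x-\mathbf c|^2/(2\sigma_z^2)\}\,d\nu_z(\mathbf c).$$

The shares, densities, bandwidths and mixing measures are unknown. Since the kernel is bounded below on $\mathcal X\times\mathcal X$, both $\nu_z(\mathcal X)$ and $w_z$ lie between positive constants. The model is a special case of that of Lee et al., with one stratum, one demographic group and no nonresponse. As in their paper, no smoothness is required of the outcome distribution.

### 3.2 Problem Setup

Let $F_1,F_2$ be the distribution functions of the score in the two waves. Given the data, a threshold $\hat t$ has coverage $F_2(\hat t)$. The choice $\hat t=\infty$ never undercovers, so we count errors in both directions:
$$\mathfrak R(n,K)=\inf_{\hat t}\ \sup\ \mathbb E\,|F_2(\hat t)-(1-\alpha)|.$$
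The supremum is over laws and scores satisfying Assumptions 1–3. Rules may be randomized.

For the lower bounds we allow more procedures and fewer distributions. Let $\mathcal P^\circ$ be the submodel in which $Y\in[0,1]$, $\mathcal S=Y$, all $\sigma_z=\sigma$, the historical covariate densities are at most $B$, and the conditional densities of $Y$ lie in $[1/2,3/2]$. The oracle interval is $[0,t^*]$, where $F_2(t^*)=1-\alpha$. For an arbitrary prediction set $\widehat C(x,z)\subset[0,1]$, let $\operatorname{cov}(\widehat C)$ and $\operatorname{len}(\widehat C)$ be its coverage and mean length under $P_2$, given the data. Define
$$\mathfrak R^\circ(n,K)=\inf_{\widehat C}\ \sup_{\mathcal P^\circ}\ \mathbb E\Big[\{1-\alpha-\operatorname{cov}(\widehat C)\}_++\{\operatorname{len}(\widehat C)-t^*\}_+\Big].$$
Taking $\widehat C=[0,\hat t]\cap[0,1]$ shows that $\mathfrak R\ge\mathfrak R^\circ/2$.

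## 4 Proposed Method

Let $k=\lceil4\ell/\log\ell\rceil$. Let $\phi(x)\in\mathbb R^D$ list an $L^2(\lambda)$-orthonormal basis of the polynomials of degree at most $k$.

**(a) Data split.** Reserve $n_0=\lfloor n/2\rfloor$ historical scores $\tilde s_1,\dots,\tilde s_{n_0}$. Draw independent Poisson numbers $N_1,N_2,N_3$ with mean $n'=n/8$. Use $N_1$ further historical units for training, another $N_2$ for calibration, and $N_3$ current units. If there are too few units, return $\hat t=\infty$. The Poisson sizes make the subgroups independent.

**(b) Estimation of the weights.** Let $\mathcal U_z$ and $\mathcal V_z$ be the training and current covariates in subgroup $z$. Set
$$\widehat\Sigma_z=\frac1nI+\sum_{x\in\mathcal U_z}\phi(x)\phi(x)^\top,\qquad \widehat w_z(x')=\sum_{x\in\mathcal V_z}\frac{\phi(x)^\top\widehat\Sigma_z^{-1}\phi(x')}{1+\phi(x)^\top\widehat\Sigma_z^{-1}\phi(x)}.$$
Without the denominator, this is least-squares importance fitting (Kanamori et al., 2009). The denominator has the effect of adding the current point to the Gram matrix, a device from online regression (Vovk, 2001; Azoury and Warmuth, 2001). Here it removes the bias caused by inverting a random matrix.

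**(c) Construction of the threshold.** With calibration scores $s_i$, let
$$\widehat F(t)=\frac1{n'}\sum_{i\in\mathcal I_{\rm cal}}\widehat w_{Z_i}(X_i)\,\mathbf 1\{s_i\le t\}.$$
The weights can be negative, so we invert $\widehat F$ by rearrangement (Chernozhukov et al., 2010). Let $J=\#\{i:\widehat F(\tilde s_i)<1-\alpha\}$, and let $\hat t$ be the $J$th smallest reserved score, with $\hat t=-\infty$ if $J=0$.

## 5 Theoretical Guarantees

All statements are for large $n$. Constants and $o(1)$ terms may depend on $\alpha,B,\sigma,\mathcal X$ and $b$, but not on $K$.

**Theorem 1 (Lower bounds for arbitrary prediction sets).**

(i) If $m\le\ell^b$ with $0<b<d$, then $\mathfrak R^\circ(n,K)\ge n^{-o(1)}$.

(ii) If $\mathcal X$ is a polytope and $m\le\ell^b$ with $d\le b<2d$, then
$$\mathfrak R^\circ(n,K)\ge n^{-1/2}\exp\{\ell^{\,2-b/d-o(1)}\}.$$

(iii) For every $K$, $\mathfrak R^\circ(n,K)\ge cn^{-1/2}$.

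The theorem holds for every $B>1$. The obstruction is thus present when the subgroups are nearly equal in size and the historical densities are nearly uniform. Each ratio in the proof has at most two Gaussian components.

**Theorem 2 (Coverage of the proposed threshold).** Under Assumptions 1–3, if $m\ge\ell^b$ with $d<b\le2d$, the threshold of Section 4 satisfies
$$\mathbb E\,|F_2(\hat t)-(1-\alpha)|\le n^{-1/2}\exp\{C\ell^{\,2-b/d}\}.$$

In particular, the error is $O(n^{-1/2})$ in every dimension and on every convex support whenever $K\le n/(\log n)^{2d}$. Combining the two theorems gives the minimax rate.

**Corollary 3 (Minimax coverage error).** If $\mathcal X$ is a polytope and $K=\lfloor n/(\log n)^b\rfloor$, then
$$\mathfrak R(n,K)=\begin{cases}n^{-o(1)},&0<b<d,\\ n^{-1/2}\exp\{(\log n)^{2-b/d+o(1)}\},&d<b<2d,\\ \Theta(n^{-1/2}),&b\ge2d.\end{cases}$$

The thresholds have the following informal explanation. Bias does not cancel across subgroups, so each ratio must be resolved to polynomial accuracy in $n$. This takes degree $k\approx\log n$. When $m$ is well below $k^d$, polynomials of that degree can vanish on an entire subgroup sample. For larger $m$ they can still be small on the sample and of size roughly $\exp(k^2m^{-1/d})$ near a vertex. This factor is the loss in the middle regime, and it disappears near $m=k^{2d}$.

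## 6 Conclusion

In the model studied here, the dimension of the continuous covariates does not limit the attainable rate when subgroups are large. It limits the number of subgroups: about $n/(\log n)^d$ for a polynomial rate and, on polytopes, about $n/(\log n)^{2d}$ for the root-$n$ rate.

The results are asymptotic. We have not evaluated the constants or tested the procedure on data, and Theorem 2 does not give exact finite-sample validity. We also leave open the boundary case $b=d$, the root-$n$ threshold for supports with smooth boundary, and upper bounds under clustered designs.

# Supplement

Constants $c,C$ may change from line to line and may depend on auxiliary exponents that are held fixed. We use the following standard facts. In (F1) and (F2), $\mathcal U$ is a Poisson process with finite intensity $\Lambda$; see Last and Penrose (2017, Chapters 4 and 18).

**(F1)** Mecke's formula states that, for bounded $u$,
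$$\delta(u)=\sum_{x\in\mathcal U}u(x;\mathcal U\setminus x)-\int u(x;\mathcal U)\,d\Lambda(x)$$
has mean zero. Put $\nabla_yu(x)=u(x;\mathcal U\cup y)-u(x;\mathcal U)$. Expanding the square and applying the formula to each term gives
$$\mathbb E\delta(u)^2=\mathbb E\!\int u^2d\Lambda+\mathbb E\!\iint\nabla_yu(x)\nabla_xu(y)\,d\Lambda^2\le\mathbb E\!\int u^2d\Lambda+\mathbb E\!\iint\{\nabla_yu(x)\}^2d\Lambda^2.$$

**(F2)** For bounded complex $u$, let $\mathcal L_u=e^{-\int u\,d\Lambda}\prod_{x\in\mathcal U}\{1+u(x)\}$. When $u\ge-1$, this is the likelihood ratio for intensity $(1+u)\Lambda$. We have $\mathbb E|\mathcal L_u|^2=\exp\int|u|^2d\Lambda$. Every square-integrable statistic $T$ has symmetric kernels $T_i$ with
$$\mathbb E[T\mathcal L_u]=\sum_{i\ge0}\frac1{i!}\int T_i\,u^{\otimes i}\,d\Lambda^i,\qquad \mathbb ET^2=\sum_{i\ge0}\frac1{i!}\int T_i^2\,d\Lambda^i.$$

**(F3)** Suppose an entire function has modulus at most $A_0$ on $[0,1]$ and at most $A_1\ge A_0$ on the disc of radius $\rho>1$. By the two-constants theorem (Ransford, 1995), its modulus on the unit disc is at most $A_0(A_1/A_0)^{\omega(\rho)}$, where $\omega(\rho)\to0$ as $\rho\to\infty$.

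**(F4)** A polynomial of degree $k$ satisfies $\|f'\|_\infty\le k^2\|f\|_\infty$ on $[-1,1]$ (Markov). A trigonometric polynomial of degree $k$ satisfies $\|f'\|_\infty\le k\|f\|_\infty$ (Bernstein).

## S1 Proof of Theorem 1

We first show that a good prediction set yields a nearly unbiased statistic within one subgroup. Its kernels must then satisfy a chain of linear constraints. Testing the chain against the polynomials of Lemma S1 makes it telescope, which gives the bound.

### S1.1 A Family of Hard Distributions

Let $\zeta_0=\alpha(1-\alpha)/8$. For $0\le\zeta\le2\zeta_0$, define a density on $[0,1]$ with values in $[1/2,3/2]$ by
$$\mathsf f_\zeta=1+\frac{2\zeta}{1-\alpha}\mathbf 1_{[0,(1-\alpha)/2]}-\frac{2\zeta}{\alpha}\mathbf 1_{[1-\alpha/2,1]}.$$
Suppose $Y$ has conditional density $\mathsf f_{\zeta(X,Z)}$, and let $\bar\zeta$ be the mean of $\zeta(X,Z)$ under $P_2$. Then $t^*=1-\alpha-\bar\zeta$, and every prediction set has $\operatorname{cov}\le\operatorname{len}+\bar\zeta$. Hence
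$$(1-\alpha-\operatorname{cov})_++(\operatorname{len}-t^*)_+\ge|\operatorname{len}-t^*|.\tag{1}$$

For part (iii), fix the covariate laws and compare $\zeta\equiv0$ with $\zeta\equiv cn^{-1/2}$. The $\chi^2$ divergence per observation is $O(c^2/n)$, and $\operatorname{len}(\widehat C)$ is the same statistic under both laws. Le Cam's two-point bound and (1) prove (iii).

For the other parts, write $G_{\mathbf c}(x)=\exp\{-|x-\mathbf c|^2/(2\sigma^2)\}$. Fix an interior point $\mathbf c_0$ of $\mathcal X$, and let $r_0=G_{\mathbf c_0}/\int G_{\mathbf c_0}d\lambda$. Choose $\eta\in(0,1/2]$ with $(1+\eta)^2\le B$. A subgroup parameter is $\vartheta=(q,\mathbf c,\theta,\beta)$, where $q:\mathcal X\to[0,\eta]$ is measurable, $\mathbf c\in\mathcal X$, and $\theta,\beta\in[0,\eta/\sqrt m]$. Put
$$p=1+q,\qquad \tilde r=r_0+\theta G_{\mathbf c},\qquad \psi(\vartheta)=\beta\int\tilde r\,d\lambda.$$

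Given $\vartheta_1,\dots,\vartheta_K$, let $(X,Z)$ have density proportional to $p_z(x)$ under $P_1$ and to $p_z(x)\tilde r_z(x)$ under $P_2$. Give each unit a sign $\varsigma\in\{\pm1\}$ with conditional mean $\beta_z/p_z(x)$, and draw $Y$ from $\mathsf f_{\zeta_0(1+\varsigma)}$. These laws belong to $\mathcal P^\circ$, and
$$\bar\zeta=\zeta_0(1+\bar\psi/\bar v),\qquad \bar\psi=\frac1K\sum_z\psi(\vartheta_z),\qquad \bar v=\frac1K\sum_z\int p_z\tilde r_z\,d\lambda\in[1,B].$$

Put $M=4m$. Suppose that in each subgroup we independently observe a Poisson process on $\mathcal X\times\{+1,-1,0\}$, whose intensities with respect to $\lambda$ are
$$M(p+\beta)/2,\qquad M(p-\beta)/2,\qquad Mp\tilde r.\tag{2}$$
Except with probability $O(e^{-cn})$, this supplies $n$ historical units, whose outcomes we can simulate, and $2n$ current units. Run a near-minimax set procedure on the historical units and half of the current units, and estimate its mean length from the other half. Estimate $\bar v$ by the total number of points with mark $0$, divided by $4n$. By (1), after truncation we obtain an estimator of $\bar\psi$ with worst-case mean absolute error at most $C(\mathfrak R^\circ+n^{-1/2})$.

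### S1.2 Reduction to One Subgroup

Let $\mathbb P_0$ be the law (2) at $q=\theta=\beta=0$, with intensity $\Lambda_0$. Let $\mathcal L_\vartheta$ be the likelihood ratio with respect to $\mathbb P_0$. We claim that, for $\epsilon=C(\mathfrak R^\circ+n^{-1/2})$ with $C\ge1$ large, there is a statistic $T$ with
$$\|T\|_{L^2(\mathbb P_0)}\le\epsilon\sqrt K,\qquad \sup_\vartheta|\mathbb E_\vartheta T-\psi(\vartheta)|\le\epsilon.\tag{3}$$
This is a version of the duality of Polyanskiy and Wu (2019), and we include the argument.

Let $\nu=\nu_+-\nu_-$ be a finitely supported signed measure on parameters such that
$$\|\nu\|_1+\sqrt K\,\Big\|\int(\mathcal L_\vartheta-1)\,d\nu\Big\|_2\le1.$$
Complete $\nu_\pm/2$ to priors $\pi_\pm$ by placing the remaining mass at the null parameter. The two mixture densities are at least $1/2$ and differ by at most $1/(2\sqrt K)$ in $L^2(\mathbb P_0)$. Their squared Hellinger distance is therefore at most $1/(8K)$, so their $K$-fold products are within total variation $1/2$.

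Since $|\psi|\le C/\sqrt m$, the standard deviation of $\bar\psi$ under $\pi_\pm^{\otimes K}$ is at most $Cn^{-1/2}$. Its two means differ by $\frac12\int\psi\,d\nu$. Le Cam's bound gives $|\int\psi\,d\nu|\le\epsilon$.

By the Hahn–Banach theorem, the functional $(\nu,\int(\mathcal L_\vartheta-1)d\nu)\mapsto\int\psi\,d\nu$ extends to all pairs $(\nu,f)$ with bound $\epsilon(\|\nu\|_1+\sqrt K\|f\|_2)$. Represent its second component by $T\in L^2(\mathbb P_0)$, center $T$, and take $\nu$ to be a point mass. This proves (3). It remains to bound $\epsilon$ from below.

### S1.3 Linear Constraints on the Kernels

Expand $\mathbb E_\vartheta T$ by (F2). For $S=(x_1,\dots,x_i)$, let $\overline T_{i+2}(\cdot,\cdot\,;S)$ be the sum of $T_{i+2}$ over the marks of the points of $S$, with weights $1/2,\ 1/2,\ r_0(x_a)$ for marks $+1,-1,0$. Define
$$W_i(x;S)=\frac M2\sum_{\varsigma=\pm1}\varsigma\int\overline T_{i+2}\big((x,0),(x',\varsigma);S\big)\,d\lambda(x').$$
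For the rest of this section, unmarked integrals are with respect to powers of $\lambda$. The coefficient of $\theta\beta$ in $\mathbb E_\vartheta T$ is
$$\sum_{i\ge0}\frac{M^{i+1}}{i!}\iint W_i(x;S)\,G_{\mathbf c}(x)\{1+q(x)\}\,q^{\otimes i}(S).$$
Cauchy–Schwarz gives $M^i\iint W_i^2\le C^{i+1}\int T_{i+2}^2\,d\Lambda_0^{i+2}$. By (F2) and (3),
$$\frac{M^{i+1}}{i!}\iint W_i^2\le C^{i+1}\epsilon^2n.\tag{4}$$

For a function $h$, put
$$R_i(h;S)=M\int W_i(x;S)h(x)+\sum_{a=1}^iW_{i-1}(x_a;S\setminus a)h(x_a)-\mathbf 1\{i=0\}\int h.$$
The part of degree $i$ in $q$ of the $\theta\beta$ coefficient of $\mathbb E_\vartheta T-\psi$ is $(M^i/i!)\int R_i(G_{\mathbf c};S)\,q^{\otimes i}$.

Let $1\le j=o(\ell)$. We claim that
$$\frac{M^i}{i!}\Big|\int R_i(G_{\mathbf c};S)\,q^{\otimes i}(S)\Big|\le\epsilon n^{o(1)}\tag{5}$$
uniformly over $i\le j$, $\mathbf c\in\mathcal X$, and $0\le q\le1$ with $M\int q\le j$.

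To see this, let $\varphi(w_1,w_2,w_3)$ be $\mathbb E_\vartheta T-\psi$ at $\vartheta=(\eta w_1q,\mathbf c,\eta w_2/\sqrt m,\eta w_3/\sqrt m)$. By (F2) it extends to an entire function, and $|\varphi|\le\epsilon$ on $[0,1]^3$. On the polydisc of radius $\rho=(\ell/j)^{1/5}\to\infty$, the relative change $u$ in intensity satisfies $\int|u|^2d\Lambda_0\le C\rho^4j=o(\ell)$. By (F2), (3) and $\epsilon\ge n^{-1/2}$, we have $|\varphi|\le\epsilon n$ there.

Applying (F3) in each variable gives $|\varphi|\le\epsilon n^{o(1)}$ on the unit polydisc. Cauchy's estimate for the coefficient of $w_1^iw_2w_3$ now proves (5), because $m\eta^{-j-2}=n^{o(1)}$.

### S1.4 Test Functions

Choose affine coordinates $e_1,\dots,e_d$ that map $\mathcal X$ into $[0,1]^d$. In part (ii), use $d$ independent facets through a vertex, so that the vertex is sent to the origin. For an integer $k$ chosen below and a small fixed $\tau>0$, set
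$$y_\iota(x)=\frac{\exp\{\tau e_\iota(x)/k\}-1}{\exp(\tau/k)-1},\qquad \iota\in[d].$$
Then $0\le y_\iota\le e_\iota$, and $dy_\iota/de_\iota$ lies between positive constants.

If $g$ is a polynomial of degree at most $k$, then
$$G_{\mathbf c_0}\cdot(g\circ y)=\sum_{\mathbf c}a_{\mathbf c}G_{\mathbf c},\qquad \sum_{\mathbf c}|a_{\mathbf c}|\le(Ck)^{Ck}\sup_{[0,1]^d}|g|,\tag{6}$$
with finitely many centers in $\mathcal X$. Indeed, the absolute values of the monomial coefficients of $g$ sum to at most $C^k\sup|g|$. Expanding each monomial in exponentials costs at most $(Ck)^k$. Finally, for $\sum_\iota n_\iota\le k$, the function $G_{\mathbf c_0}\exp(\tau\sum_\iota n_\iota e_\iota/k)$ is a bounded multiple of a Gaussian centered within $O(\tau)$ of $\mathbf c_0$.

We next choose $j$, $k$, an integer $L$, and polynomials $\chi:[0,1]\to[0,1]$ and $\Pi:[0,1]^d\to[0,1]$. The exponent $\gamma>0$ is that of Lemma S1.

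*For part (i),* put $\gamma_0=(d-b)/2$ and
$$j=\lceil4\ell/(\gamma_0\log\ell)\rceil,\qquad L=1,\qquad \chi(y)=y/4,\qquad \Pi=1.$$
Let $k=\lceil Cj^{1-\gamma}\rceil$ be the degree bound in Lemma S1.

*For part (ii),* fix $0<\kappa<2-b/d$ and $0<\delta<\min\{1-\kappa,\,(2d-b-d\kappa)/(2d)\}$. Put
$$j=\lceil\ell^\kappa\rceil,\qquad L=\lceil\ell^{1-\kappa-\delta}\rceil,\qquad k=2djL,\qquad \Pi(y)=\prod_\iota(1-y_\iota)^j.$$
Define $\chi$ through the Fejér kernel: for $y=\sin^2t$,
$$1-\chi(y)=\Big(\frac{\sin Lt}{L\sin t}\Big)^2=\prod_{a=1}^{L-1}\Big(1-\frac y{\sin^2(a\pi/L)}\Big).$$
Here $\chi'(0)=(L^2-1)/3$. Up to the first zero of the product, we have $\chi(y)\le\chi'(0)y$ and $\chi'\ge(1-\chi)\chi'(0)$. Beyond it, $1-\chi\le1/(L^2y)\le1/4$. Thus $\chi(y)\le L^2y$ on $[0,1]$, and $\{\chi<1/2\}$ is an interval on which $\chi'\ge L^2/8$. By the choice of $\delta$, there is a fixed $\gamma_0\in(0,d)$ with $ML^{-2d}\le j^{d-\gamma_0}$.

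In both parts, therefore,
$$j=o(\ell),\qquad k\log k=o(\ell),\qquad ML^{-2d}\le j^{d-\gamma_0}.$$
Fix any $\gamma\le\gamma_0/(32d)$. Let $\Xi=(\chi\circ y_1,\dots,\chi\circ y_d)$ and $\mathcal Z=\Xi^{-1}([0,1/2)^d)$. This is all of $\mathcal X$ in part (i) and a small neighborhood of the vertex in part (ii). By a change of variables, every box $Q$ of side $1/j$ satisfies
$$M\lambda(\mathcal Z\cap\Xi^{-1}Q)\le CML^{-2d}j^{-d}\le Cj^{-\gamma_0}\le1.\tag{7}$$

For $S\in\mathcal Z^i$, define $h_S=G_{\mathbf c_0}\cdot(\Pi f_{\Xi(S)})\circ\Xi$, with $f$ from Lemma S1. Then
$$h_S(x_a)=-h_{S\setminus a}(x_a),\qquad \int h_\varnothing\ge\ell^{-C}.\tag{8}$$
The inequality is immediate in part (i). In part (ii), shrink $\mathcal X$ toward the vertex by the factor $1/(2jL^2)$. The resulting set has measure $(2jL^2)^{-d}$, and $\Pi\circ\Xi\ge2^{-d}$ on it.

### S1.5 Completion of the Proof

Sum $(M^i/i!)\int_{\mathcal Z^i}R_i(h_S;S)$ over $0\le i\le j$. By (8) and symmetry, the point evaluations at level $i+1$ cancel the integral over $x\in\mathcal Z$ at level $i$. What remains is
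$$\int h_\varnothing=-\underbrace{\sum_{i=0}^j\frac{M^i}{i!}\int_{\mathcal Z^i}R_i(h_S;S)}_{\rm(I)}+\underbrace{\sum_{i=0}^j\frac{M^{i+1}}{i!}\int_{\mathcal Z^i}\int_{\mathcal X\setminus\mathcal Z}W_ih_S}_{\rm(II)}+\underbrace{\frac{M^{j+1}}{j!}\int_{\mathcal Z^j}\int_{\mathcal Z}W_jh_S}_{\rm(III)}.$$

*Term (I).* Fix boxes $Q_1,\dots,Q_i$, in which the box $Q$ occurs $n_Q$ times. Let $u_a$ take values in $[0,1]$ and vanish outside $\mathcal Z\cap\Xi^{-1}Q_a$. By (7), each $q_U=\sum_{a\in U}u_a/n_{Q_a}$ with $U\subset[i]$ is admissible in (5). Since $R_i$ is symmetric in $S$, polarization gives
$$i!\int R_i(G_{\mathbf c};S)\prod_a\frac{u_a(x_a)}{n_{Q_a}}=\sum_{U\subset[i]}(-1)^{i-|U|}\int R_i(G_{\mathbf c};S)\,q_U^{\otimes i}.$$
Using $\prod_Qn_Q^{n_Q}\le e^i\prod_Qn_Q!$, we obtain
$$\frac{M^i}{\prod_Qn_Q!}\Big|\int R_i(G_{\mathbf c};S)\prod_au_a(x_a)\Big|\le(2e)^i\epsilon n^{o(1)}.$$
A multiset of boxes has $i!/\prod_Qn_Q!$ orderings. Expand $h_S$ on each product of boxes by Lemma S1(b), and then into Gaussians by (6). Since $(2e)^j(Ck)^{Ck}=n^{o(1)}$, Lemma S1(c) yields
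$$|{\rm(I)}|\le\epsilon n^{o(1)}j^{4d\gamma j}.$$

*Terms (II) and (III).* By (7) and Lemma S1, for any fixed $C_0$,
$$C_0^i\frac{M^i}{i!}\int_{\mathcal Z^i}\sup_{[0,1]^d}|f_{\Xi(S)}|^2\le(Cj^{-\gamma_0})^i\Big(\sum_{|\mathbf Q|=i}\omega_{\mathbf Q}\Big)^2\le j^{C-\gamma_0i/2}.$$
Also $\Pi\circ\Xi\le2^{-j}$ outside $\mathcal Z$. Cauchy–Schwarz and (4) therefore give
$$|{\rm(II)}|\le\epsilon\sqrt n\,\ell^C2^{-j},\qquad |{\rm(III)}|\le\epsilon\sqrt n\,\ell^Cj^{-\gamma_0j/4}.$$

In part (i), term (II) is zero and $j^j=n^{4/\gamma_0+o(1)}$. Thus (8) implies $\epsilon\ge n^{-16d\gamma/\gamma_0-o(1)}$. Since $\gamma$ is arbitrarily small, (i) follows.

In part (ii), $j^j=n^{o(1)}$, so (8) implies $\epsilon\ge n^{-1/2}\ell^{-C}2^j$. Hence $\mathfrak R^\circ\ge n^{-1/2}\exp(\ell^\kappa/2)$ for large $n$. Since $\kappa<2-b/d$ is arbitrary, (ii) follows. ∎

## S2 Proof of Theorem 2

Step (a) fails with probability $O(e^{-cn})$, so we may treat its three samples as independent Poisson processes.

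Fix a subgroup and a value $t$, and drop the index $z$. The training and calibration covariates each have an intensity $\Lambda$ with $\Lambda\ge cm\lambda$ and $\Lambda(\mathcal X)\le Cm$. The current covariates have intensity $w\Lambda$. Let $\mu(x)$ be the conditional probability that the score is at most $t$, and put
$$\Sigma=\int\phi\phi^\top d\Lambda,\qquad \mathbf g=\int\phi\mu\,d\Lambda,\qquad \tilde\mu=\phi^\top\widehat\Sigma^{-1}\mathbf g,\qquad \Gamma=\|\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\|_{\rm op}.$$
Bessel's inequality gives $\mathbf g^\top\Sigma^{-1}\mathbf g\le Cm$, so
$$\int\tilde\mu^2d\Lambda\le Cm\Gamma^2.\tag{9}$$
Let $V$ be the contribution of this subgroup to $n'\widehat F(t)$. Its contribution to $n'F_2(t)$ is $\int w\mu\,d\Lambda$. We treat the three samples in turn.

**Calibration sample.** Write $\widehat w=\phi^\top\widehat\Sigma^{-1}\mathbf v$, where
$$\mathbf v=\sum_{x\in\mathcal V}\frac{\phi(x)}{1+\operatorname{lev}(x)},\qquad \operatorname{lev}(x)=\phi(x)^\top\widehat\Sigma^{-1}\phi(x).$$
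Then $\operatorname{Var}(V\mid\mathcal U,\mathcal V)\le\int\widehat w^2d\Lambda\le\Gamma^2\mathbf v^\top\Sigma^{-1}\mathbf v$. The mean and variance formulas for Poisson sums give
$$\mathbb E[\mathbf v^\top\Sigma^{-1}\mathbf v\mid\mathcal U]\le\int w^2d\Lambda+\int\phi^\top\Sigma^{-1}\phi\;w\,d\Lambda\le C(m+D)\le Cm,$$
because $D\le(k+1)^d\le m$.

**Current sample.** We have $\mathbb E[V\mid\mathcal U,\mathcal V]=\sum_{x\in\mathcal V}W(x;\mathcal U)$, where
$$W(x;\mathcal U)=\frac{\tilde\mu(x)}{1+\operatorname{lev}(x)}=\phi(x)^\top\{\widehat\Sigma+\phi(x)\phi(x)^\top\}^{-1}\mathbf g.$$
Given $\mathcal U$, this sum has mean $\int wW\,d\Lambda$. Its variance is $\int wW^2d\Lambda\le Cm\Gamma^2$, by (9).

**Training sample.** Truncating the exponential series in Assumption 3 gives a polynomial $\tilde w=\mathbf a^\top\phi$ with
$$\|w-\tilde w\|_\infty\le C^k/(\lfloor k/2\rfloor+1)!\le1/n.$$
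In particular $|\mathbf a|\le C$. The leverage correction gives the exact identity
$$\sum_{x\in\mathcal U}\tilde w(x)W(x;\mathcal U\setminus x)=\mathbf a^\top(\widehat\Sigma-I/n)\widehat\Sigma^{-1}\mathbf g=\int\tilde w\mu\,d\Lambda-\frac1n\mathbf a^\top\widehat\Sigma^{-1}\mathbf g.$$
Since $\Sigma\succeq cmI$, the last term is $O(\Gamma/n)$. Using (9) to control the replacement of $w$ by $\tilde w$, we get
$$\int wW\,d\Lambda-\int w\mu\,d\Lambda=-\delta(\tilde wW)+O\{(1+\Gamma)m/n\}.$$
For fixed $y$, Mecke's formula and the Sherman–Morrison formula give
$$\mathbb E\int\{\nabla_yW(x)\}^2d\Lambda(x)=\mathbb E\sum_{x\in\mathcal U}\frac{\{\phi(x)^\top\widehat\Sigma^{-1}\phi(y)\}^2\tilde\mu(y)^2}{\{1+\operatorname{lev}(y)\}^2}\le\mathbb E\frac{\operatorname{lev}(y)\tilde\mu(y)^2}{\{1+\operatorname{lev}(y)\}^2}\le\mathbb E\tilde\mu(y)^2.$$
By (F1) and (9), $\mathbb E\delta(\tilde wW)^2\le Cm\,\mathbb E\Gamma^2$.

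**Combining the subgroups.** We have shown that $V-\int w\mu\,d\Lambda$ is a centered variable of variance at most $Cm\,\mathbb E\Gamma^2$, plus a remainder of size $O\{(1+\Gamma)m/n\}$. The subgroups are independent. Summing over them and using Lemma S2,
$$\sup_t\mathbb E\{\widehat F(t)-F_2(t)\}^2\le\varepsilon_n^2:=n^{-1}\exp\{C\ell^{\,2-b/d}\}.$$

**The threshold.** Choose $t^*$ with $F_2(t^*)=1-\alpha$. The count $J^*=\#\{i:F_2(\tilde s_i)<1-\alpha\}$ is binomial with mean $n_0F_1(t^*)$. Each $F_2(\tilde s_i)$ is independent of $\widehat F$ and has bounded density, since $P_1\le CP_2$. Chebyshev's inequality gives
$$\frac{\mathbb E|J-J^*|}{n_0}\le C\int_0^1\min\Big\{1,\frac{\varepsilon_n^2}{(u-1+\alpha)^2}\Big\}du\le C\varepsilon_n.$$
Moreover, $|F_1(\hat t)-J/n_0|$ is at most the Kolmogorov distance between $F_1$ and the empirical distribution of the reserved scores, which has mean $O(n^{-1/2})$. Hence $\mathbb E|F_1(\hat t)-F_1(t^*)|\le C\varepsilon_n$. Since $P_2\le CP_1$, the same bound holds for $F_2$. ∎

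## S3 Useful Lemmas

The first lemma constructs polynomials that vanish on a given set of points and takes their alternating differences. It combines the interpolation of Kergin (1980) with the inclusion–exclusion cancellation familiar from cluster expansions.

**Lemma S1 (Telescoping polynomials).** Fix $0<\gamma<1/4$ and let $j$ be large. Partition $[0,1)^d$ into half-open boxes of side $1/j$. For each tuple $S=(y_1,\dots,y_i)$ of points of $[0,1)^d$ with $0\le i\le j$, there is a polynomial $f_S$ of degree at most $Cj^{1-\gamma}$, symmetric in the entries of $S$, with the following properties.

(a) $f_\varnothing=1$, and $f_S(y_a)=-f_{S\setminus a}(y_a)$ for every $a$.

(b) For $S$ in a product of boxes $Q_1\times\dots\times Q_i$,
$$f_S=\sum_\nu g_\nu\prod_au_{\nu a}(y_a),\qquad 0\le u_{\nu a}\le1,\qquad \sum_\nu\sup_{[0,1]^d}|g_\nu|\le\omega_{\mathbf Q}.$$
The polynomials $g_\nu$ obey the same degree bound and depend only on the boxes. The number $\omega_{\mathbf Q}$ depends only on their multiset $\mathbf Q$.

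(c) The sum over multisets satisfies $\sum_{|\mathbf Q|=i}\omega_{\mathbf Q}\le j^{C+4d\gamma i}$.

*Proof.* Let $N=\lceil1/\gamma\rceil$, and fix an integer $N'$ with $\gamma N'\ge(d+1)N+2$. Call two boxes *linked* if their lower corners are within $j^{2\gamma-1}$ in the maximum norm. A box is linked to at most $\Delta=(3j^{2\gamma})^d$ boxes, including itself.

Fix $Q_1,\dots,Q_i$. The links define a graph on $[i]$. Allow each node $y_a$ to be complex, with every coordinate within $2/j$ of that of the lower corner of $Q_a$. Let $\|\cdot\|$ be the supremum norm on
$$\Omega=\{y\in\mathbb C^d:|\operatorname{Re}y_\iota|\le2,\ |\operatorname{Im}y_\iota|\le3/j\text{ for all }\iota\}.$$

*Local interpolation.* Set $\mathcal K_\varnothing F=0$ and, recursively,
$$\mathcal K_{(y_1,\dots,y_s)}F(y)=F(y_1)+\sum_\iota(y-y_1)_\iota\,\mathcal K_{(y_2,\dots,y_s)}F_\iota(y),\qquad F_\iota(y)=\int_0^1\partial_\iota F\big(y_1+t(y-y_1)\big)\,dt.$$
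By induction, this polynomial has degree below $s$ and agrees with $F$ at the nodes. It involves only derivatives of order below $s$ on the convex hull of the nodes, which is at distance at least $1/j$ from the boundary of $\Omega$. For $I\subset[i]$ with $|I|\le N$, let $\mathcal K_I$ be the average over all orderings of its nodes. Cauchy's estimates give $\|\mathcal K_IF\|\le Cj^N\|F\|$.

*Localization.* Take an odd integer $k_0\in[j^{1-\gamma},j^{1-\gamma}+2]$, and define the polynomial
$$\xi(y)=\prod_\iota\Big\{\frac{\sin(k_0\arcsin(y_\iota/8))}{k_0y_\iota/8}\Big\}^{N'}.$$
We have $\xi(0)=1$. For $y\in\Omega$, the sines in $\xi(y-y_a)$ have arguments with bounded imaginary part, so $|\xi(y-y_a)|\le C(1+k_0|y-y_a|_\infty)^{-N'}$. Put
$$\xi_I=1-\prod_{a\in I}\{1-\xi(\cdot-y_a)\},\qquad \mathcal A_IF=\xi_I\,\mathcal K_I(\xi_IF).$$
Then $\mathcal A_IF$ agrees with $F$ at the nodes of $I$ and has degree at most $Cj^{1-\gamma}$, whatever the degree of $F$.

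If no link joins $I$ to $I'$, their nodes are at least $j^{2\gamma-1}/2$ apart, so $\|\xi_I\xi_{I'}\|\le Cj^{-\gamma N'}$. For a word $I_1,\dots,I_s$ in which consecutive sets are unlinked, it follows that
$$\|\mathcal A_{I_s}\cdots\mathcal A_{I_1}1\|\le Cj^N(Cj^{N-\gamma N'})^{s-1}\le j^{C-(dN+1)s}.\tag{10}$$

*Vanishing polynomials.* For $U\subset[i]$, set $H_U=0$ if the graph induced on $U$ has a component with more than $N$ vertices. Otherwise set
$$H_U=\sum_{s\ge0}(-1)^s\sum_{I_1,\dots,I_s}\mathcal A_{I_s}\cdots\mathcal A_{I_1}1,$$
where the inner sum is over words in the components of $U$ with consecutive letters distinct. There are at most $j^s$ such words, so the series converges uniformly by (10).

Fix a component $I$, and pair each word not ending in $I$ with its extension by $I$. The two terms cancel at the nodes of $I$. Thus $H_U(y_a)=0$ for all $a\in U$. Define
$$f_S=\sum_{U\subset[i]}(-1)^{i-|U|}H_U.$$
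At $y_a$, only the sets $U$ that omit $a$ contribute. This proves (a).

*Cancellation.* Call a component of $[i]$ *small* if it has at most $N$ vertices. Let $u$ be the number of vertices outside the small components. If $I^*$ is small, changing $U\cap I^*$ affects neither the components of $U$ outside $I^*$ nor the presence of a component with more than $N$ vertices. A word with no letter inside $I^*$ therefore has coefficient zero in $f_S$.

Every surviving word meets every small component, and so has length at least $(i-u)/N$. By (10),
$$\|f_S\|\le2^ij^{C-d(i-u)}.$$
This bound holds for all the permitted complex nodes, and $f_S$ is holomorphic in them. Expand it in the $di$ coordinates of the vectors $j(y_a-\text{lower corner of }Q_a)$. These coordinates lie in $[0,1)$ for real nodes in the boxes, whereas the bound holds on a polydisc of radius $2$. Cauchy's estimates prove (b) with $\omega_{\mathbf Q}=2^{(d+1)i}j^{C-d(i-u)}$.

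*Counting.* For given $u$, the boxes in small components can be chosen in at most $j^{d(i-u)}$ ways. There are at most $u/N$ other components, and at most $2^u$ choices of their sizes. A component of size $s$ is specified by a root box, a plane spanning tree and a linked box for each edge. This gives at most $j^d(4\Delta)^s$ possibilities. The number of multisets is thus at most
$$j^{d(i-u)}(8\Delta j^{d/N})^u\le j^{d(i-u)}(Cj^{3d\gamma})^u.$$
Multiplying by $\omega_{\mathbf Q}$ and summing over $u$ proves (c). ∎

**Lemma S2 (Inverse Gram matrix).** In the setting of Section S2, if $m\ge\ell^b$ with $d<b\le2d$, then $\mathbb E\Gamma^2\le\exp\{C\ell^{\,2-b/d}\}$.

*Proof.* Every $x\in\mathcal X$ belongs to a parallelotope in $\mathcal X$ of volume at least $c$. Indeed, substitute $x$ for a suitable vertex of a fixed simplex in $\mathcal X$. Barycentric coordinates show that this can be done while losing at most a factor $d+1$ in volume. Then scale the edges at $x$ by $1/d$.

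On these parallelotopes, Markov's inequality and the tensor Legendre basis give, for every polynomial $f$ of degree at most $k$,
$$\sup_{\mathcal X}|\nabla f|\le Ck^2\sup_{\mathcal X}|f|,\qquad |\phi(x)|^2\le Ck^{2d}.$$
The first bound provides a fixed net of $Ck^{2d}$ points on which every such $f$ attains at least half its supremum. The second shows that $\Gamma\le n^3$ always.

*A bound from the sample values.* Take the parallelotope of one net point, and identify it with $[-1,1]^d$. Write $x_\iota=\cos t_\iota$, and cut each angular range $[0,\pi]$ into $16dk$ equal intervals. A *cell* is a product of such intervals. A *slab* is the set on which one coordinate lies in one interval.

Suppose that $A\le k$ slabs cover all cells containing no point of $\mathcal U$. For each slab, multiply $f$ by a factor $x_\iota-c$ that vanishes in that slab, and call the product $g$. By Bernstein's inequality, $g$ oscillates by at most $(\pi/8)\|g\|_\infty$ on a cell. A cell where $|g|$ is maximal therefore contains no zero of $g$. It must then contain a sample point, at which $|g|\ge\|g\|_\infty/2$.

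By the mean value theorem and Markov's inequality, removing one linear factor increases the supremum by a factor of at most $4k^2$. Hence, on the parallelotope,
$$\|f\|_\infty\le2(8k^2)^A\max_{x\in\mathcal U}|f(x)|.\tag{11}$$

*Empty cells.* Put
$$a_0=\lceil C_1k^2(\log k/m)^{1/d}\rceil,\qquad a_1=\lfloor k/(2d+1)\rfloor.$$
Since $b>d$, we have $a_0=o(k)$. For $a_0\le a\le a_1$, discard the $a$ outermost slabs at both ends of each coordinate. Every remaining cell has $\Lambda$-measure at least $cm(a/k^2)^d\ge cC_1^d\log k$. The probability that $a$ or more of them are empty is at most
$$(16dk)^{da}\,k^{-cC_1^da}\le k^{-C_2a},$$
where $C_2$ can be made as large as we wish by increasing $C_1$.

Outside this event, (11) applies with $A\le(2d+1)a$. We also have $\Gamma\le\sup_f\int f^2d\Lambda/\sum_{x\in\mathcal U}f(x)^2$. A union bound over the net gives
$$\mathbb P(\Gamma>mk^{C_3a})\le Ck^{2d-C_2a},\qquad a_0\le a\le a_1,$$
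with $C_3$ independent of $C_1$. Sum these tail bounds, and use $\Gamma\le n^3$ beyond $a_1$. Since $a_1\log k\ge c\ell$, a sufficiently large $C_2$ yields
$$\mathbb E\Gamma^4\le m^4k^{Ca_0}.\tag{12}$$
If $\ell^b\le m<\ell^{2d}$, then $\log m+a_0\log k\le C\ell^{2-b/d}$, and the lemma follows.

*Large subgroups.* Suppose now that $m\ge\ell^{2d}$, so that $a_0=1$. We use the matrix Chernoff bound (Tropp, 2012): a sum of $s$ independent positive semidefinite $D\times D$ matrices, each with mean $I$ and norm at most $R$, has smallest eigenvalue below $2s/3$ with probability at most $De^{-s/(18R)}$.

We have $|\mathcal U|\ge3\Lambda(\mathcal X)/4$ except with probability $e^{-cm}$. Given $|\mathcal U|$, apply the Chernoff bound to the matrices $\Lambda(\mathcal X)\Sigma^{-1/2}\phi(x)\phi(x)^\top\Sigma^{-1/2}$, with $R=Ck^{2d}$. This gives $\mathbb P(\Gamma>2)\le2De^{-cm/k^{2d}}$. By (12) and Cauchy–Schwarz,
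$$\mathbb E\Gamma^2\le4+m^2k^Ce^{-cm/k^{2d}}.$$
The right side is bounded, because $m/k^{2d}\ge c(\log k)^2$. ∎
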